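# A Short Proof of Hamiltonian Consistency Along Convergent Controls for Problems with Parameter Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the Hamiltonian consistency theorem of Walton, Kaminer, Gong, Clark and Tsatsanifos. The parameter, state and control sets are assumed compact, and the data and their state derivatives jointly continuous. The quadrature scheme must converge on continuous functions, and its weights may have either sign. We show that if the controls converge almost everywhere, then the discretized Hamiltonians converge at every time at which the controls do. The proof indexes all the trajectories involved, discrete and limiting, by one compact set, so that only continuity has to be checked.

## I. Introduction

A defender facing a swarm rarely knows the constants that govern the swarm's motion. One response is to choose a single control that minimizes the cost integrated over all values of those constants. In computation the integral becomes a quadrature sum, and each node adds a copy of the dynamics. Nodes are therefore expensive, and one needs a way to judge whether enough have been used. Walton, Kaminer, Gong, Clark and Tsatsanifos [1] use the Hamiltonian for this purpose. Their main theorem says that the discretized Hamiltonians converge, along a convergent sequence of controls, to the Hamiltonian of the original problem.

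The quadrature method was developed in [2]–[4], and [2] already proves convergence of adjoint variables for a related problem. The proof in [1] has four stages:

1. Extend the trajectories at the nodes to the whole parameter domain.
2. Obtain convergence of the states, uniformly in the parameter, from two lemmas of [4].
3. Repeat that argument for the costates, using Lipschitz conditions on the Jacobians. This stage is only indicated in [1].
4. Apply a result of [4] on the quadrature of uniformly convergent sequences.

Related results are known for control-affine systems. Scagliotti [5, Props. 1.2 and 1.4] proves uniform convergence of states and of costates, in each case through pointwise convergence, uniform bounds, equicontinuity and the Arzelà–Ascoli theorem. He allows weakly convergent controls, which are not treated here. Aronna, Machado and Sierra Fonseca [6, Sec. 3] prove Lipschitz dependence of states and costates on the control under second-order smoothness assumptions.

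In this paper, we avoid estimating the state and costate errors uniformly in the parameter. We place the nodes of the $M$-th rule at height $1/M$ above the parameter domain. The nodes and the domain together form a compact set, and one elementary inequality shows that state and costate are continuous at each of its points. Compactness then supplies the uniformity. The argument needs no extension of trajectories off the nodes, no a priori bound on the costates, no equicontinuity estimate and no Lipschitz condition on the Jacobians. Optimality of the controls is not used either.

The ingredients are classical. The inequality is the usual one for continuous dependence of an ODE on a parameter (see [7, Chs. 1–2]). Reading convergence of a sequence as continuity at an added limit point is a standard device. Boundedness of the absolute weight sums of a convergent quadrature scheme goes back to Pólya [8], and our last step is stage 4 above with its proof included. The contribution is the arrangement that replaces stages 1–3.

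Section II sets up the problem and Section III states the theorem. Section IV shows by example that two points in our reading of the hypotheses of [1] are forced. Section V concludes, and the Appendix contains the assumptions and the complete proof.

## II. Problem Formulation

A *control* is a measurable map $u:[0,T]\to U$, where $U\subset\mathbb R^{n_u}$ is the set of allowed control values. The parameter $\theta$ ranges over $\Theta\subset\mathbb R^{n_\theta}$. Solutions of differential equations are absolutely continuous in time and satisfy the equations almost everywhere.

**Problem $\mathbf P$.** Choose a control $u$ to minimize

$$
\int_\Theta\Big[F(x(T,\theta),\theta)+\int_0^T r(x(t,\theta),u(t),t,\theta)\,dt\Big]d\theta ,
$$

where $x(\cdot,\theta)$ takes values in $\mathbb R^{n_x}$ and solves

$$
\dot x=f(x,u(t),\theta),\qquad x(0)=x_0(\theta). \tag{1}
$$

**Problem $\mathbf{P^M}$** replaces the integral over $\Theta$ by the quadrature rule

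$$
Q_M\varphi=\sum_{i=1}^M\alpha_i^M\varphi(\theta_i^M),
$$

and imposes (1) only at the nodes $\theta_1^M,\dots,\theta_M^M$.

## III. Consistency of Dual Variables

Costates are row vectors. Put

$$
H(x,\lambda,u,t,\theta)=\lambda f(x,u,\theta)+r(x,u,t,\theta).
$$

The costate equation $\dot\lambda=-H_x$ and its terminal condition are

$$
\dot\lambda=-\lambda f_x(x,u(t),\theta)-r_x(x,u(t),t,\theta),\qquad \lambda(T)=F_x(x(T),\theta). \tag{2}
$$

**Problem $\mathbf{P^\lambda}$.** Given a control $u$, find $x(t,\theta)$ and $\lambda(t,\theta)$ satisfying (1)–(2) for every $\theta\in\Theta$. The associated Hamiltonian is

$$
\mathbf H(x,\lambda,u,t)=\int_\Theta H\big(x(t,\theta),\lambda(t,\theta),u(t),t,\theta\big)\,d\theta .
$$

**Problem $\mathbf{P^{\lambda M}}$.** Given a control $u$, find $\tilde X_M=[\tilde x_1^M,\dots,\tilde x_M^M]$ and $\tilde\Lambda_M=[\tilde\lambda_1^M,\dots,\tilde\lambda_M^M]$ such that $(\tilde x_i^M,\tilde\lambda_i^M)$ satisfies (1)–(2) with $\theta=\theta_i^M$. The associated Hamiltonian is

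$$
\tilde H^M(\tilde X_M,\tilde\Lambda_M,u,t)=\sum_{i=1}^M\alpha_i^M H\big(\tilde x_i^M(t),\tilde\lambda_i^M(t),u(t),t,\theta_i^M\big).
$$

These are the equations of [1], after cancelling the weight $\alpha_i^M$ in the discrete costate equation. For an optimal control, Problem $\mathbf{P^\lambda}$ in [1] also includes a minimum condition, which we do not need to assume.

**Theorem 1** ([1, Theorem 1]). *Let Assumptions 1 and 2 of the Appendix hold, and let $V\subset\mathbb N$ be infinite. For $M\in V$, let $(\tilde X_M,\tilde\Lambda_M,u_M)$ solve Problem $\mathbf{P^{\lambda M}}$. Suppose that $u_M$ converges almost everywhere along $V$ to a control $u^\infty$, and let $(x^\infty,\lambda^\infty,u^\infty)$ solve Problem $\mathbf{P^\lambda}$. Then*

$$
\lim_{M\in V}\tilde H^M(\tilde X_M,\tilde\Lambda_M,u_M,t)=\mathbf H(x^\infty,\lambda^\infty,u^\infty,t) \tag{3}
$$

*at every $t$ for which $u_M(t)\to u^\infty(t)$. In particular, if the controls converge pointwise or uniformly, then (3) holds for all $t\in[0,T]$.*

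The statement in [1] assumes an accumulation point of the states, costates and controls together. Here only the controls are assumed to converge, and convergence of the states and costates comes out of the proof (Remark 2).

## IV. Examples

Two points in [1] require interpretation: the sense in which the controls accumulate, and the sense in which $F_x$ is continuous. The following examples explain our choices. The proof does not depend on them.

### A. Convergence of the Controls

Take $\Theta=U=[0,1]$, $f=0$, $F=0$, $x_0=0$ and $r=u$. Then $\mathbf H=u^\infty(t)$ and $\tilde H^M=u_M(t)\sum_i\alpha_i^M$, where $\sum_i\alpha_i^M\to1$. Thus (3) holds at $t$ exactly when $u_M(t)\to u^\infty(t)$. Any notion of accumulation of feasible controls that yields (3) almost everywhere must therefore imply the convergence assumed in Theorem 1.

### B. Continuity of the Terminal Gradient

Assumption 2 of [1] asks that $F$ be $C^1$ in $x$ and that $F$ and $F_x$ be continuous in $\theta$. We read this as joint continuity of $F_x$, because continuity in each variable separately does not suffice.

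Take $T=1$, $\Theta=[0,1]$, $U=\{1\}$, $f=u$, $r=0$ and $x_0(\theta)=\theta-1$. Let $F(x,0)=0$, and for $\theta>0$ let

$$
F(x,\theta)=\theta\ln(x^2+\theta^2),\qquad\text{so that}\qquad F_x(x,\theta)=\frac{2x\theta}{x^2+\theta^2}.
$$

Both $F$ and $F_x$ are continuous in each variable. The only control is $u\equiv1$, and $x(1,\theta)=\theta$. Hence $H=\lambda=F_x(\theta,\theta)$, which equals $1$ for $\theta>0$ and $0$ for $\theta=0$. For $M\ge3$, define

$$
Q_M\varphi=\varphi(0)-\varphi\Big(\frac1M\Big)+\frac1{M-2}\sum_{j=1}^{M-2}\varphi\Big(\frac{j}{M-2}\Big).
$$

These rules converge to the integral for every continuous $\varphi$. Nevertheless, $\tilde H^M=0$ for all $M\ge3$, while $\mathbf H=1$.

## V. Conclusions

Under Assumptions 1 and 2, Hamiltonian consistency along convergent controls reduces to the continuity of one function on one compact set. Refining the quadrature and varying the parameter are both ways of moving within that set, so they need no separate analysis. The argument is qualitative. A rate of convergence, which would help in choosing $M$, would require quantitative hypotheses on the controls, the data and the quadrature scheme.

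## Appendix: Proof of Theorem 1

### A. Assumptions and Definitions

**Assumption 1.** The set $\Theta$ is compact. Each rule $Q_M$ has distinct nodes in $\Theta$ and real weights, and $Q_M\varphi\to\int_\Theta\varphi\,d\theta$ for every continuous $\varphi:\Theta\to\mathbb R$.

**Assumption 2.** The set $U$ is compact. For all controls and all $\theta\in\Theta$, the solution of (1) exists on $[0,T]$ and stays in a fixed compact set $X$. The functions $f,f_x,r,r_x$ are jointly continuous for $(x,u,t,\theta)\in\mathbb R^{n_x}\times U\times[0,T]\times\Theta$. The function $x_0$ is continuous on $\Theta$, and $F_x$ is continuous on $X\times\Theta$.

With the reading in Section IV-B, these conditions are contained in those of [1], which also asks that $f$ and $r$ be $C^1$ with Lipschitz Jacobians $f_x,r_x$. For the compact sets $X,U$ and the definition of an accumulation point, [1] refers to [4]. We have not checked the wording in [4], and we use no result from it.

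Besides bounded convergence and the uniform continuity of continuous functions on compact sets, we use two textbook facts.

- *Gronwall's inequality.* Let $z$ be absolutely continuous on $[0,T]$ with $|\dot z|\le L|z|+\delta$ almost everywhere, where $L\ge0$ is constant and $\delta\ge0$ is integrable. Then $\max|z|\le e^{LT}\big(|z(\tau)|+\int_0^T\delta\big)$ for $\tau=0$ and, by time reversal, for $\tau=T$.
- *The Banach–Steinhaus theorem* [9, Ch. 5]. A pointwise convergent sequence of bounded linear functionals on a Banach space is bounded in norm.

### B. Main Theorem Proof

One lemma serves for both the state and the costate.

**Lemma 1.** *Let $K$ be a metric space and $Y\subset\mathbb R^n$. Let $G:K\times[0,T]\times Y\to\mathbb R^n$ be such that $G(p,s,y)$ is measurable in $s$, $L$-Lipschitz in $y$, bounded when $y$ is bounded, and continuous in $p$ for all $s$ outside a fixed null set. For each $p\in K$, let $y_p:[0,T]\to Y$ solve $\dot y_p(s)=G(p,s,y_p(s))$. If $p\mapsto y_p(\tau)$ is continuous for $\tau=0$ or for $\tau=T$, then $p\mapsto y_p$ is continuous in the maximum norm.*

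*Proof.* Fix $q\in K$ and put

$$
\delta_p(s)=\big|G(p,s,y_q(s))-G(q,s,y_q(s))\big|.
$$

Adding and subtracting $G(p,s,y_q(s))$ gives $|\dot y_p-\dot y_q|\le L|y_p-y_q|+\delta_p$. By Gronwall's inequality,

$$
\max_{[0,T]}|y_p-y_q|\le e^{LT}\Big(|y_p(\tau)-y_q(\tau)|+\int_0^T\delta_p(s)\,ds\Big).
$$

Since $y_q$ is bounded, the functions $\delta_p$ have a common bound. Along any sequence $p\to q$ they tend to zero almost everywhere. The right side therefore tends to zero by bounded convergence. ∎

**Remark 1.** The defect $\delta_p$ is evaluated along the single trajectory $y_q$. This is why no bound on the family of costates is needed below.

*Proof of Theorem 1.* Define

$$
K=\big(\{0\}\times\Theta\big)\ \cup\ \big\{(1/M,\theta_i^M): M\in V,\ 1\le i\le M\big\}.
$$

This set is bounded and all its limit points lie in $\{0\}\times\Theta$, so it is compact. For $p\in K$, put

$$
(\theta_p,u_p,x_p,\lambda_p)=
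\begin{cases}
\big(\theta_i^M,\ u_M,\ \tilde x_i^M,\ \tilde\lambda_i^M\big), & p=(1/M,\theta_i^M),\\[2pt]
\big(\theta,\ u^\infty,\ x^\infty(\cdot,\theta),\ \lambda^\infty(\cdot,\theta)\big), & p=(0,\theta).
\end{cases}
$$

The map $p\mapsto u_p(s)$ is continuous whenever $u_M(s)\to u^\infty(s)$, hence for almost every $s$.

*Continuity.* Let $L$ bound the operator norm of $f_x$ on $B\times U\times\Theta$, where $B$ is a closed ball containing $X$. The initial value $x_0(\theta_p)$ is continuous in $p$. Lemma 1, with $Y=X$, $\tau=0$ and

$$
G(p,s,y)=f(y,u_p(s),\theta_p),
$$

shows that $p\mapsto x_p$ is continuous. Consequently the terminal value $F_x(x_p(T),\theta_p)$ is continuous in $p$, and for almost every $s$ so is

$$
G(p,s,y)=-y\,f_x(x_p(s),u_p(s),\theta_p)-r_x(x_p(s),u_p(s),s,\theta_p).
$$

This $G$ is affine in $y$ with bounded measurable coefficients, and has the same Lipschitz bound $L$. Lemma 1, with $Y=\mathbb R^{n_x}$ and $\tau=T$, shows that $p\mapsto\lambda_p$ is continuous.

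*Quadrature.* As a functional on $C(\Theta)$, the rule $Q_M$ has norm $\sum_i|\alpha_i^M|$, since a continuous function bounded by $1$ can take the values $\operatorname{sgn}\alpha_i^M$ at the nodes. By Assumption 1 and the Banach–Steinhaus theorem, these norms are bounded by some $A<\infty$.

Fix $t$ with $u_M(t)\to u^\infty(t)$. The function

$$
h(p)=H\big(x_p(t),\lambda_p(t),u_p(t),t,\theta_p\big)
$$

is continuous on the compact set $K$. It therefore has a modulus of continuity $\omega$, with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. The points $(1/M,\theta_i^M)$ and $(0,\theta_i^M)$ are at distance $1/M$, so the two Hamiltonians in (3) satisfy

$$
\begin{aligned}
|\tilde H^M-\mathbf H|
&=\Big|\sum_{i=1}^M\alpha_i^M\,h(1/M,\theta_i^M)-\int_\Theta h(0,\theta)\,d\theta\Big|\\
&\le A\,\omega(1/M)+\Big|Q_M\,h(0,\cdot)-\int_\Theta h(0,\theta)\,d\theta\Big|.
\end{aligned}
$$

The first term tends to zero. So does the second, by Assumption 1 applied to the continuous function $h(0,\cdot)$. ∎

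**Remark 2.** Under the hypotheses of Theorem 1, the map $p\mapsto(x_p,\lambda_p)$ is uniformly continuous on $K$. Comparing the same pairs of points gives consistency of the states and costates:

$$
\lim_{M\in V}\ \max_{i,\,t}\Big(|\tilde x_i^M(t)-x^\infty(t,\theta_i^M)|+|\tilde\lambda_i^M(t)-\lambda^\infty(t,\theta_i^M)|\Big)=0 .
$$

**Remark 3.** The quadrature step is unchanged if $u_p(t)$ is replaced in $h$ by a fixed $v\in U$. Hence, at a time $t$ as in Theorem 1, if each $u_M(t)$ minimizes $\tilde H^M(\tilde X_M,\tilde\Lambda_M,\cdot,t)$ over $U$, then $u^\infty(t)$ minimizes $\mathbf H(x^\infty,\lambda^\infty,\cdot,t)$ over $U$. This is the limiting minimum principle noted in [1].
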